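# A Short Convergence Proof for Kernelized Gradient Temporal Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit policy evaluation by the Parsimonious Kernel Gradient Temporal Difference (PKGTD) method of Koppel, Warnell, Stump, Stone, and Ribeiro. Their main theorem asserts almost sure convergence to the minimizer of the regularized Bellman error over a reproducing kernel Hilbert space (RKHS). We prove it from a single one-step inequality for a quadratic potential, weighted so that the cross terms between the two time scales cancel. The only convergence theorem we invoke is that for nonnegative supermartingales. The proof covers all the original step-sizes, does not assume bounded iterates, and gives the limit in closed form. The original Lipschitz hypothesis serves only to identify this limit with the Bellman error minimizer. We use that hypothesis as the original proof does, across consecutive samples, and show that the theorem is false if it is imposed only at a common state.

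## I. Markov Decision Processes

Consider a Markov decision process (MDP) with state space $\mathcal X$, action space $\mathcal A$, transition law $\mathbb P$, reward $r$, and discount factor $\gamma\in(0,1)$. An agent in state $x$ draws an action $a$ from a fixed policy $\pi$, moves to $y\sim\mathbb P(\cdot\mid x,a)$, and collects $r(x,a,y)$. Its expected discounted return satisfies Bellman's equation

$$V^\pi(x)=\mathbb E\,[\,r(x,a,y)+\gamma V^\pi(y)\mid x\,].\tag{1}$$

Koppel et al. [1] approach (1) by minimizing a regularized squared residual over an RKHS. Their method, PKGTD, keeps a running average of temporal differences, uses it in a quasi-gradient step, and compresses the result. This note gives a short proof of their almost sure convergence theorem [1, Theorem 1].

**Challenges.** The running average and the value function move at different rates, and each perturbs the other. Following Wang, Fang, and Liu [2], the proof in [1] derives three estimates: for the increments, the distance to the optimum, and the tracking error. It joins them by the coupled supermartingale theorem of Wang and Bertsekas [3], and ends with a separability and limit-point argument.

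Later analyses of two time-scale methods use one Lyapunov function, but still estimate the coupling. Doan [4] adds separate recursions for the fast and slow errors. Vidyasagar [5] bounds the cross terms and checks that a $2\times2$ matrix is positive definite. Both work in finite dimensions and require the ratio of the step-sizes to be small or to vanish, which [1] does not.

**Contributions.** We choose a potential for which there is no cross term to estimate. Its gradient in the value function has the form $u+w$, while the leading mean descent direction is $u-w$. Their inner product is therefore $\|u\|^2-\|w\|^2$. This yields one inequality (Lemma 1), from which stability and convergence follow together. The entire proof is in Appendices A and B.

Potentials of this general shape are known. Chen, Sun, and Yin [6] use the objective plus a squared tracking error, and modify the algorithm to remove part of the coupling. Yang, Kiyavash, and He [7] use the corresponding sum of primal and dual gaps for minimax problems. Our passage from the inequality to convergence is the argument of Robbins and Siegmund [8], which also gives boundedness of the iterates in [4], [5]. What we add is the exact cancellation for unmodified PKGTD and the identification of its limit.

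The limit also shows how the hypotheses of [1] must be read. The analysis in [2] assumes that the inner expectation does not depend on the outer sample, and problems without this property are known to call for other methods [9], [10]. Section V exhibits this obstruction for PKGTD.

## II. Policy Evaluation

Let $\mathcal H\neq\{0\}$ be a real RKHS on $\mathcal X$ with kernel $\kappa$, inner product $\langle\cdot,\cdot\rangle$, and norm $\|\cdot\|$. Write $s=(x,a)$. For a random transition $(s,y)$ with reward $r$, put

$$g=\gamma\kappa(y,\cdot)-\kappa(x,\cdot).$$

By the reproducing property, the temporal difference of $V\in\mathcal H$ is $r+\langle g,V\rangle$. Its conditional and unconditional means are

$$\bar\delta(s;V)=\mathbb E[r\mid s]+\langle\mathbb E[g\mid s],V\rangle,\qquad h(V)=\mathbb E r+\langle m,V\rangle,$$

where $m=\mathbb Eg$. Fix $\lambda>0$. The target $V^*$ in [1] is the unique minimizer of

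$$J(V)=\tfrac12\,\mathbb E\big[\bar\delta(s;V)^2\big]+\tfrac\lambda2\|V\|^2 .$$

Splitting the second moment into squared mean and variance gives

$$J(V)=F(V)+\tfrac12\operatorname{Var}\bar\delta(s;V),\qquad F(V):=\tfrac12h(V)^2+\tfrac\lambda2\|V\|^2.\tag{2}$$

Since $\nabla F(V)=h(V)m+\lambda V$, the unique minimizer of $F$ is

$$V^\circ=-\frac{\mathbb Er}{\lambda+\|m\|^2}\,m.\tag{3}$$

We will use the standard bounds

$$\tfrac\lambda2\|V-V^\circ\|^2\le F(V)-F(V^\circ)\le\tfrac1{2\lambda}\|\nabla F(V)\|^2.\tag{4}$$

Both follow from $F(U)\ge F(V)+\langle\nabla F(V),U-V\rangle+\frac\lambda2\|U-V\|^2$. For the first, take $V^\circ$ as the base point. For the second, minimize each side over $U$.

## III. Functional Stochastic Quasi-Gradient

As in [1], the transitions $(s_t,y_t)$, $t\ge0$, are independent copies of $(s,y)$. They determine $r_t$ and $g_t$. The step-sizes $\alpha_t>0$ and $\beta_t\in(0,1)$ and the compression budgets $\epsilon_t\ge0$ are deterministic. Starting from $V_0=0$ and $z_0=0$, PKGTD computes

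$$\begin{aligned}
\delta_t&=r_t+\langle g_t,V_t\rangle,\\
z_{t+1}&=(1-\beta_t)z_t+\beta_t\delta_t,\\
V_{t+1}&=(1-\alpha_t\lambda)V_t-\alpha_tz_{t+1}g_t+e_t,\qquad\|e_t\|\le\epsilon_t.
\end{aligned}\tag{5}$$

Here $e_t$ is the error of the compression step, an orthogonal projection onto a subspace chosen by kernel matching pursuit [11]. The bound on $e_t$ is enforced by the stopping rule of that step [1, Algorithm 2]. The convergence proof uses nothing else about it.

Let $\mathbb E_t$ denote expectation given the transitions before time $t$. These transitions determine $(V_t,z_t)$.

## IV. Convergence Analysis

### A. Technical Assumptions and Definitions

Write $\bar\delta_t=\bar\delta(s_t;V_t)$ and

$$\tau_t=\alpha_t^2+\beta_t^2+\alpha_t^2/\beta_t+\epsilon_t .$$

**Assumption A.** We have $X^2:=\sup_x\kappa(x,x)<\infty$ and $\mathbb Er^2<\infty$. In particular, $\|g\|\le G:=(1+\gamma)X$.

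**Assumption B.** There is a constant $L_V$ such that, almost surely, for all $t\ge1$,

$$|\bar\delta_t-\bar\delta_{t-1}|\le L_V\|V_t-V_{t-1}\|.$$

Both come from the hypotheses of [1]. The kernel bound is part of its Assumption 1. Its Assumption 2 bounds the second moments of the sequence $z_t$, which gives $\mathbb Er^2<\infty$ because $z_1=\beta_0r_0$.

The last clause of [1, Assumption 3] bounds the difference of any two conditional mean temporal differences by $L_V$ times the distance between their value functions. It is stated for distinct value functions and extends to equal ones by continuity. Assumption B is exactly the instance of this clause used in the proof of [1, Lemma 1(iii)].

We do not need compactness of $\mathcal X$ and $\mathcal A$, the remaining moment bounds, or the stipulation $\|V_t\|\le K$ made in [1].

**Theorem 1.** *Let $\lambda>0$, let Assumption A hold, and suppose that*

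$$\sum_t\alpha_t=\infty,\qquad\sum_t\tau_t<\infty.\tag{6}$$

*Then the iterates (5) have the following properties.*

*(i) With probability 1, $\|V_t-V^\circ\|\to0$ and $z_t\to h(V^\circ)$.*

*(ii) If Assumption B also holds, then $V^\circ=V^*$. Hence $\|V_t-V^*\|\to0$ with probability 1.*

The proof is in Appendix B. The step-size conditions of [1], which include $\epsilon_t=\alpha_t^2$, imply (6). Part (ii) therefore contains [1, Theorem 1].

Assumption B is very restrictive: the proof shows that it forces $\bar\delta(s;V^*)$ to be almost surely constant. Part (i) lets us replace it by an exact condition, proved in Appendix C.

**Corollary 1.** *Under the hypotheses of Theorem 1(i), $V_t\to V^*$ almost surely if and only if*

$$\mathbb E\big[\big(\bar\delta(s;V^\circ)-h(V^\circ)\big)\,g\big]=0.\tag{7}$$

**Remark 1** (Step-Size Ratios). The conditions of [1] do not make $\alpha_t/\beta_t$ bounded. Take $\alpha_t=1/(t+6)$ and $\beta_t=\alpha_t^{2/3}$, except that $\beta_t=\alpha_t^{3/2}$ when $t$ is a power of two. With $\epsilon_t=\alpha_t^2$, this schedule is covered by Theorem 1, although it violates the ratio conditions of [4], [5].

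## V. A Counterexample

One might read the Lipschitz clause of [1, Assumption 3] as comparing value functions only at a common state and action:

$$|\bar\delta(s;V)-\bar\delta(s;U)|\le L_V\|V-U\|.\tag{8}$$

Under Assumption A this always holds, with $L_V=G$. The theorem is false under that reading.

**Proposition 1.** *There is an MDP with $V^\pi\in\mathcal H$ that satisfies the hypotheses of [1, Theorem 1], with the Lipschitz clause read as (8), and for which $V_t\to0\ne V^*$ almost surely.*

The construction is in Appendix D. The reason is visible in (3): the limit depends on the reward only through its mean.

## VI. Conclusion

Almost sure convergence of PKGTD follows from one quadratic expansion and one nonnegative supermartingale. With independent samples, the limit is $V^\circ$. It equals $V^*$ under the hypothesis used in [1], and in general exactly when (7) holds. The constant step-size results of [1], and its experiments along trajectories, concern other regimes and are not treated here.

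## Appendix

### A. Technical Lemma

Define

$$\Phi(V,z)=F(V)-F(V^\circ)+\tfrac12\big(h(V)-z\big)^2\ge0,\qquad\Phi_t=\Phi(V_t,z_t).$$

Below, $C$ denotes a positive deterministic constant that is independent of $t$ and may change from line to line.

**Lemma 1.** *Under the hypotheses of Theorem 1(i), for all $t\ge0$,*

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-2\lambda\alpha_t\Phi_t+C\tau_t(1+\Phi_t).\tag{9}$$

**Proof.** Put $u=\nabla F(V_t)$ and $q=h(V_t)-z_t$. At $(V_t,z_t)$ we have $\nabla_V\Phi=u+qm$ and $\partial_z\Phi=-q$. By (5), the increments $\Delta z=z_{t+1}-z_t$ and $\Delta V=V_{t+1}-V_t$ are

$$\Delta z=\beta_t(\delta_t-z_t),\qquad\Delta V=-\alpha_t(\lambda V_t+z_tg_t)+\eta,$$

where $\eta=e_t-\alpha_t\,\Delta z\,g_t$. The new transition is independent of the past, and $\lambda V_t+z_tm=u-qm$. Hence

$$\mathbb E_t\Delta z=\beta_tq,\qquad\mathbb E_t\Delta V=-\alpha_t(u-qm)+\mathbb E_t\eta.$$

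As $\Phi$ is a continuous quadratic,

$$\Phi_{t+1}=\Phi_t+\langle u+qm,\Delta V\rangle-q\,\Delta z+Q,\qquad |Q|\le C\big(\|\Delta V\|^2+|\Delta z|^2\big).$$

Take conditional expectations. The cross terms cancel in $\langle u+qm,u-qm\rangle=\|u\|^2-\|m\|^2q^2$, leaving

$$\mathbb E_t\Phi_{t+1}=\Phi_t-\alpha_t\|u\|^2+\big(\alpha_t\|m\|^2-\beta_t\big)q^2+R,\tag{10}$$

where $R=\mathbb E_t[\langle u+qm,\eta\rangle+Q]$.

*Main terms.* By (4), $\|u\|^2\ge2\lambda\Phi_t-\lambda q^2$. Let $c=\lambda+\|m\|^2$. Since $c\alpha_t-\beta_t\le c^2\alpha_t^2/(4\beta_t)$ and $q^2\le2\Phi_t$, the two middle terms on the right of (10) sum to at most

$$-2\lambda\alpha_t\Phi_t+(c\alpha_t-\beta_t)q^2\le-2\lambda\alpha_t\Phi_t+\frac{c^2\alpha_t^2}{2\beta_t}\,\Phi_t.$$

*Remainder.* By (4), $\|V_t-V^\circ\|$ and $|q|$ are at most $C\sqrt{\Phi_t}$. The quantities $V_t$, $z_t$, and $u+qm$ are fixed continuous affine functions of $(V_t-V^\circ,q)$, so their norms are at most $C\sqrt{1+\Phi_t}$. Put $W=(1+|r_t|)\sqrt{1+\Phi_t}$. Using $\|g_t\|\le G$ and $\beta_t<1$, we get

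$$|\Delta z|\le C\beta_tW,\qquad\|\eta\|\le C(\epsilon_t+\alpha_t\beta_t)W,\qquad\|\Delta V\|\le C(\alpha_t+\epsilon_t)W.$$

Assumption A gives $\mathbb E_tW^2\le C(1+\Phi_t)$, and $\epsilon_t$ is bounded by (6). Therefore

$$|R|\le C\big(\epsilon_t+\alpha_t\beta_t+\alpha_t^2+\epsilon_t^2+\beta_t^2\big)(1+\Phi_t)\le C\tau_t(1+\Phi_t).$$

Substituting both bounds into (10) proves (9). ∎

### B. Proof of Theorem 1

*(i)* Fix the constant $C$ in (9). That inequality shows that

$$M_t=\frac{1+\Phi_t+2\lambda\sum_{k<t}\alpha_k\Phi_k}{\prod_{k<t}(1+C\tau_k)}$$

satisfies $\mathbb E_tM_{t+1}\le M_t$, and $M_0$ is a finite constant. A nonnegative supermartingale converges almost surely to a finite limit [12, Ch. 11]. The denominator has a finite limit by (6), so almost surely the numerator does too.

On that event, the nondecreasing sums $\sum_{k<t}\alpha_k\Phi_k$ are bounded and thus converge. Consequently $\Phi_t$ converges. Its limit is $0$, because $\sum_k\alpha_k\Phi_k<\infty$ while $\sum_k\alpha_k=\infty$. By (4), $V_t\to V^\circ$, and $h(V_t)-z_t\to0$ then gives $z_t\to h(V^\circ)$.

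*(ii)* The variables $b_t=\bar\delta(s_t;V^\circ)$ are i.i.d. and square integrable. By (i), almost surely

$$|b_t-\bar\delta_t|\le G\|V_t-V^\circ\|\to0.$$

By (i) and Assumption B, also $\bar\delta_t-\bar\delta_{t-1}\to0$. Thus $b_t-b_{t-1}\to0$ almost surely. The law of this difference does not depend on $t$, so $b_1=b_0$ almost surely, and

$$2\operatorname{Var}b_0=\mathbb E(b_1-b_0)^2=0.$$

Now (2) gives $J(V^\circ)=F(V^\circ)\le F(V)\le J(V)$ for every $V\in\mathcal H$. Hence $V^\circ=V^*$. ∎

### C. Proof of Corollary 1

Differentiating $J$ and using the tower property gives

$$\nabla J(V)=\mathbb E[\bar\delta(s;V)\,g]+\lambda V.\tag{11}$$

Since $\lambda V^\circ=-h(V^\circ)\,\mathbb Eg$, the left side of (7) is $\nabla J(V^\circ)$. By strong convexity it vanishes exactly when $V^\circ=V^*$. The claim follows from Theorem 1(i). ∎

### D. Proof of Proposition 1

Take $\mathcal X=[-1,1]$, a single action, any $\gamma\in(0,1)$, and $\kappa(x,x')=xx'$. Let $x$ and $y$ be independent and uniform on $\mathcal X$, and let $r=x$. Set

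$$\lambda=6,\qquad\alpha_t=\frac1{t+6},\qquad\beta_t=\alpha_t^{2/3},\qquad\epsilon_t=\alpha_t^2.$$

These satisfy (6) and $\sum_t\beta_t=\infty$, and hence the step-size conditions of [1].

The space $\mathcal H$ consists of the functions $V(x)=vx$, with $\|V\|=|v|$, and it contains $V^\pi(x)=x$. We have $\bar\delta(s;V)=(1-v)x$, so

$$J(V)=\tfrac16(1-v)^2+3v^2,\qquad V^*(x)=x/19.$$

But $\mathbb Er=0$, so (3) and Theorem 1(i) give $V_t\to0$ almost surely.

It remains to check the other hypotheses of [1]. The spaces are compact, the kernel is bounded, the state distribution has full support, and (8) holds. The unbiasedness condition is the identity (11). (Its display in [1, Assumption 3] omits the term $\lambda V$, which is part of the quasi-gradient defined there.)

Finally, $\|V_t\|\le1$ and $|z_t|\le3$ for all $t$, by induction. Indeed, since $\|g_t\|\le2$, these bounds give $|\delta_t|\le3$ and $|z_{t+1}|\le3$. Orthogonal projection does not increase norms, so

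$$\|V_{t+1}\|\le(1-6\alpha_t)+6\alpha_t=1.$$

The projected quasi-gradient $(V_t-V_{t+1})/\alpha_t$ then has norm at most $12+\alpha_t\le13$. All the boundedness and moment conditions of [1] therefore hold. ∎
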